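# Communication-Limited Online Learning for Episodic Dec-MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who each see part of an observation can learn like a single agent if they pool their data. The multi-agent posterior sampling algorithm of Tang et al. (2023) pools it after every episode, so its communication is linear in the number of episodes $K$. We determine how far this can be reduced in Dec-MDPs, where the joint observation identifies the state, when the team is told its return after each episode. With $B$ bits in total, a block version of posterior sampling has Bayesian regret $\tilde{\mathcal O}(\sqrt K+K/B)$, with polynomial dependence on the other parameters. A lower bound with two agents and two states matches this rate, so about $\sqrt K$ bits are necessary and sufficient for square-root regret. When every possible observation is easy to reach, far fewer bits suffice and the trade-off becomes a staircase. For budgets between roughly $K^{1/(J+1)}$ and $K^{1/J}$, with $J\ge2$ below the horizon, the optimal regret with $A$ actions scales as $\sqrt{A^JK}$.

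## 1 Introduction

Cooperative decision problems with private information are commonly modeled as multi-agent partially observable Markov decision processes (MA-POMDPs). When the model is unknown, private information obstructs learning as well as control. An agent's own data may say nothing about the dynamics even when the team's combined data determine them.

Tang et al. (2023, Appendix E) avoid this obstacle by having the agents exchange their trajectories after every episode. Their algorithm, PS4MAPOMDPs, has polynomial $\sqrt K$ Bayesian regret when the joint observation is weakly revealing. Their example of such a model is the Dec-MDP (Bernstein et al., 2002). The guarantee uses $\Omega(K)$ bits. The obvious way to meet a budget of $B$ bits is to repeat each policy and share only one of its trajectories, and this gives regret of order $K/\sqrt B$.

This paper asks whether a Dec-MDP team can do better. If the team gets no feedback on its performance, it cannot (Remark 4.7). We therefore add one feature to the model of Tang et al.: all agents are told the total reward of each episode. Returns alone still do not allow polynomial regret. Combined with a few shared trajectories, they do.

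The *main contributions* are as follows. (i) We give a posterior sampling algorithm with regret $\mathrm{poly}(H,O,A)\cdot\tilde{\mathcal O}(\sqrt K+K/B)$ under every prior, where $H$ is the horizon and $O$ and $A$ count joint observations and actions. (ii) We prove that no algorithm with polynomial dependence on $H$ improves this rate by more than logarithmic factors. (iii) Under a reachability assumption, we determine the exponent of $A$ in the optimal regret. It rises by $1/2$ each time the budget falls through one of $K^{1/3},K^{1/4},\dots$. It ends at $\sqrt{A^{H-1}K}$, which is the lower bound of Tang et al. for POMDPs with uninformative observations. (iv) We prove an index change lemma for errors that are partly bounded in $\ell_2$ and partly in $\ell_1$. This lemma is what turns $K/\sqrt B$ into $K/B$.

## 2 Related Literature on Multi-Agent Learning

Our starting point is Proposition E.1 of Tang et al. (2023). Like the guarantees of Liu et al. (2022) for partially observable Markov games, it assumes access to all joint trajectories. Asghari et al. (2020) study a closely related question for linear-quadratic teams. They prove linear regret without communication, and square-root regret when one subsystem is known and the state of the other is sent at every step. They do not consider intermediate budgets. Xu et al. (2026) bound regret in multi-player MDPs with asymmetric information and list regret–communication trade-offs as an open direction. Xiong and Singh (2026) bound communication rounds in cooperative learning, whereas we count bits.

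In distributed bandits and cooperative reinforcement learning with separate copies of the environment, near-optimal regret needs communication that is at most polylogarithmic in $K$ (Wang et al., 2020; Min et al., 2023). There each agent holds complete samples. Our lower bounds exclude such a guarantee when each sample is split among the agents. Efroni et al. (2021) use returns as linear bandit feedback, but their learner sees all states.

We borrow several tools. The lower bounds reduce from set disjointness (Kalyanasundaram and Schnitger, 1992; Razborov, 1992) and correlation testing (Hadar et al., 2019). The hard instances modify the combination lock used by Krishnamurthy et al. (2016) and Tang et al. The weights in our index change lemma come from corruption-robust linear bandits (He et al., 2022). Expanding a functional around a rough estimate is a classical idea in semiparametric statistics (see Robins et al., 2008).

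## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $d_{\mathrm H}^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Recall that $\frac12\|p-q\|_1\le d_{\mathrm H}(p,q)$ and that processing the data cannot increase $d_{\mathrm H}$. The notation $\tilde{\mathcal O}$ hides absolute constants and logarithmic factors.

**The Environment Model.** There are $I$ agents and $S$ states. The joint action set $\mathscr A$ and joint observation set $\mathscr O$ are products of individual sets, with sizes $A=\prod_iA_i\ge2$ and $O=\prod_iO_i$. A parameter $\theta\in\Theta$ specifies an initial distribution, transition kernels $T_h^\theta(s'|s,a)$ and observation kernels $Z_h^\theta(o|s)$. The rewards $r_h(o,a)\in[0,1]$ are known.

A trajectory is $\tau=(o_h,a_h)_{h=1}^H$, and its *return* is $R(\tau)=\sum_hr_h(o_h,a_h)$. In a joint policy $\pi$, each agent's action is a function of its own history in the episode. Let $\pi(\tau)\in\{0,1\}$ indicate that the actions in $\tau$ follow $\pi$. We write $\mathbb P_\theta^\pi$ for the law of $\tau$, $\mathbb Q_\theta^\pi$ for the law of the return, and $V_\theta^\pi$ for its mean. Set $V_\theta^*=\max_\pi V_\theta^\pi$.

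**Agents' Interaction with the Environment and Each Other.** The true parameter $\theta^*$ is drawn from a known prior, and the agents have common randomness. After each episode its return is announced. The agents may then write bits on a public board. Public information (the board, the returns and the common randomness) determines who writes next and when the next episode starts. An agent's bits and its next policy may depend on everything it has seen. A *$B$-bit algorithm* writes at most $B$ bits over all $K$ episodes. We take $B\ge1$.

**Objectives.** If $\pi^k$ is the joint policy in episode $k$, the Bayesian regret of an algorithm $\phi$ is
$$\mathrm{BReg}(\phi,K)=\mathbb E\sum_{k=1}^K\big(V^*_{\theta^*}-V^{\pi^k}_{\theta^*}\big).$$
The *optimal regret* of a model class is the supremum, over rewards and priors, of the smallest Bayesian regret of a $B$-bit algorithm.

**Proposed Algorithm.** Writing one joint trajectory takes $\ell=H\sum_i\lceil\log_2(O_iA_i)\rceil\le2H\log_2(OA)$ bits. If $B<\ell$, the agents play an arbitrary policy. Otherwise they run Algorithm 1, stopping after $K$ episodes.

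> **Algorithm 1: Block Posterior Sampling**
>
> Set $n=\min\{K,\lfloor B/\ell\rfloor\}$ and $m=\lceil K/n\rceil$. For blocks $k=1,\dots,n$:
>
> 1. Use the common randomness to draw $\tilde\theta^k$ from the current posterior, and compute an optimal joint policy $\tilde\pi^k$ for it.
> 2. Play $\tilde\pi^k$ for $m$ episodes, with returns $R_1,\dots,R_m$.
> 3. Write the trajectory $\tau$ of the first of these episodes on the board.
> 4. Update the posterior with the likelihood $\mathbb P_\theta^{\tilde\pi^k}(\tau)\prod_{i=2}^m\mathbb Q_\theta^{\tilde\pi^k}(R_i)$.

For $m=1$ this is PS4MAPOMDPs. Like that algorithm, it assumes access to a planner and a posterior sampler.

**Assumptions on the Environment.** The first assumption is used throughout, and the second only where stated.

**Assumption 3.1 (Dec-MDP).** For every $\theta$ and $h$, the distributions $Z_h^\theta(\cdot|s)$ have pairwise disjoint supports. The supports may be unknown.

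**Assumption 3.2 ($\kappa$-reachability).** For every $\theta$, $h$ and $o$, the probability that $o_h=o$ under uniformly random joint actions is either zero or at least a known constant $\kappa>0$.

Under Assumption 3.1 we have $S\le O$, and the joint observations form a controlled Markov chain. Put $z_h=(o_{h-1},a_{h-1})$, with $z_1$ a fixed dummy pair. Then
$$\mathbb P^\pi_\theta(\tau)=\pi(\tau)\prod_{h=1}^HM_h^\theta(o_h|z_h).\tag{1}$$
Here $M_1^\theta(\cdot|z)$ is the law of $o_1$. For $h\ge2$, $M_h^\theta(o'|o,a)=\sum_{s'}T^\theta_{h-1}(s'|s,a)Z_h^\theta(o'|s')$, where $s$ is the state that can emit $o$ at step $h-1$ (a fixed state if there is none). We view $M^\theta$ as a vector of dimension $D:=HO^2A$.

## 4 Main Results

The first two theorems concern general Dec-MDPs.

**Theorem 4.1.** *Under Assumption 3.1, for every prior, Algorithm 1 uses at most $B$ bits and satisfies*
$$\mathrm{BReg}\le\tilde{\mathcal O}\Big(H^2O^2A\sqrt K+H^6O^4A^2\lceil K/B\rceil\Big).$$

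The proof is in Appendix C.3. The next result shows that the term $K/B$ is necessary.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For all $A\ge2$, $H\ge7$, $K$ and $B$, there is a Dec-MDP learning problem with $I=2$, $S=2$ and $O=9$ in which every $B$-bit algorithm has*
$$\mathrm{BReg}\ge c\min\{K/B,\;A^{H-1}\}.$$
*The observation kernel is known and the return is binary.*

The proof is in Appendix B.1.

**Corollary 4.3.** *For two-agent Dec-MDPs with $S=A=2$, $O=9$ and $H=\lceil\log_2K\rceil+7$, the optimal regret is $\sqrt K+K/B$ up to factors polylogarithmic in $K$. Hence, over all Dec-MDPs, regret $\mathrm{poly}(H,O,A,\log K)\sqrt K$ is achievable with $\sqrt K$ bits and is not achievable with $\mathrm{poly}(H,O,A)K^{1/2-\varepsilon}$ bits for any fixed $\varepsilon>0$.*

*Proof.* Theorem 4.1 gives the upper bound. Since $A^{H-1}\ge K$, Theorem 4.2 gives the lower bound $cK/B$. The class also contains the two-armed Bernoulli bandit: let $a_{H-1}$ determine the law of the last state and reward one of the two states. This gives $\Omega(\sqrt K)$ for any budget (Auer et al., 2002). ∎

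The instance in Theorem 4.2 relies on a rare state. We next show what happens when rare observations are excluded.

**Theorem 4.4.** *Suppose Assumptions 3.1 and 3.2 hold, let $J\in[H]$, and put $\Gamma=\min\{D,HO^H\}$. There is an algorithm that uses at most*
$$B_J=\tilde{\mathcal O}\big(H^3OA\,\kappa^{-1}K^{1/(J+1)}\big)$$
*bits and has expected regret at most $\tilde{\mathcal O}\big(H\sqrt{\Gamma D^JK}\big)+B_J$ for every $\theta^*\in\Theta$.*

**Theorem 4.5.** *For all $A\ge2$, $1\le J\le H-1$, $K$ and $B$, there is a $\frac18$-reachable Dec-MDP learning problem with $I=3$, $S=2$ and $O=4$ in which every $B$-bit algorithm has*
$$\mathrm{BReg}\ge\frac1{96}\min\Big\{\sqrt{A^JK},\;\frac{K}{(16J\sqrt B)^J}\Big\}.$$

The proofs are in Appendices C.4 and B.2. Together they give the staircase.

**Corollary 4.6.** *Consider $\frac18$-reachable Dec-MDPs with $I=3$, $S=2$ and $O=4$. If $2\le J\le H-1$ and*
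$$B_J\le B\le\frac{K^{1/J}}{256J^2A},$$
*then the optimal regret is $\sqrt{A^JK}$, up to logarithmic factors and factors depending only on $H$.*

*Proof.* The upper limit on $B$ makes $\sqrt{A^JK}$ the smaller term in Theorem 4.5. In Theorem 4.4 we have $\Gamma\le H4^H$ and $D=16HA$. Also $AK^{1/(J+1)}\le\sqrt{A^JK}$ because $J\ge2$. ∎

If $\frac1{J+1}<\gamma<\frac1J$, the range contains $B=K^\gamma$ for all large $K$, even when $A$ grows as a sufficiently small power of $K$. Since $J$ is arbitrary, no algorithm combines $\mathrm{poly}(H,O,A,\kappa^{-1},\log K)$ bits with regret $\mathrm{poly}(H,O,A,\kappa^{-1},\log K)\sqrt K$.

**Remark 4.7.** Both upper bounds need the returns. Without them, the inequality of Hadar et al. gives regret at least $K/(32\sqrt B)$, already for $H=2$ and $\kappa=\frac18$ (see the end of Appendix B.2). Exact returns are not needed: both proofs apply if the announcement is a single bit with mean $R(\tau)/H$.

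## 5 Proof Outline

### 5.1 Regret Lower Bounds

In both constructions the state is split between two observations, each of which is uniform on its own. The optimal policy enters a secret action sequence.

For Theorem 4.2, an episode starts in a good state with probability about $1/B$ and stays there while the actions are correct. The two observations coincide exactly in the good state. A centralized learner would find these episodes and learn the secret one action at a time. For the team, noticing that they exist is as hard as set disjointness.

For Theorem 4.5, each correct action creates a correlation of about $B^{-1/2}$ between consecutive states. This is too weak to detect with $B$ bits. The return reflects only the product of all $J$ correlations, so the team faces a bandit with $A^J$ arms.

### 5.2 Regret Upper Bounds

Theorem 4.1 rests on three lemmas. The first says that a posterior sample fits past values much more tightly than past trajectory laws, because returns are $m$ times as plentiful as shared trajectories.

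**Lemma 5.1.** *There is a number $\beta\ge4$ with $\beta=\tilde{\mathcal O}(D)$ such that, with probability at least $1-1/K$ under Algorithm 1, every $k\in[n]$ satisfies*
$$\sum_{j<k}d_{\mathrm H}^2\big(\mathbb P^{\tilde\pi^j}_{\tilde\theta^k},\mathbb P^{\tilde\pi^j}_{\theta^*}\big)\le\beta,\qquad\sum_{j<k}\big(V^{\tilde\pi^j}_{\tilde\theta^k}-V^{\tilde\pi^j}_{\theta^*}\big)^2\le\frac{H^2\beta}m.$$

The second says that the value is linear in $M^\theta$ up to the *squared* Hellinger distance under the same policy. It needs no lower bound on any probability. Define
$$\mathcal E(\theta,\pi)=\sum_{h=1}^He_h,\qquad e_h=\mathbb E^\pi_{\theta^*}\,d_{\mathrm H}^2\big(M_h^\theta(\cdot|z_h),M_h^{\theta^*}(\cdot|z_h)\big).$$

**Lemma 5.2.** *For each $\theta^*$ and $\pi$ there is $x(\pi)\in[0,H]^D$ such that, for all $\theta\in\Theta$,*
$$\big|V_\theta^\pi-V_{\theta^*}^\pi-x(\pi)^\top(M^\theta-M^{\theta^*})\big|\le4H^2\mathcal E(\theta,\pi),\qquad\mathcal E(\theta,\pi)\le4H\,d_{\mathrm H}^2(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta^*}).$$

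On past policies, the linear terms are therefore the sum of two vectors. One has $\ell_2$ norm of order $m^{-1/2}$, and the other has $\ell_1$ norm of order one. The index change lemma of Tang et al. (their Lemma 5.3) measures both in $\ell_2$ and gives regret of order $m\sqrt n\approx K/\sqrt B$. The following version keeps them apart.

**Lemma 5.3 (Mixed Index Change).** *Let $x_k,w_k\in\mathbb R^d$ satisfy $\|x_k\|_2\le G_x$ and $\|w_k\|_2\le G_w$ for $k\in[n]$, where $G_x,G_w>0$, and let $\sigma,\zeta>0$. Suppose that for each $k$ the vector $(x_j^\top w_k)_{j\le k}$ can be written as $u+v$ with $\|u\|_2\le\sigma$ and $\|v\|_1\le\zeta$. Then, with $L=\log(1+nG_x^2G_w^2/\sigma^2)$,*
$$\sum_{k=1}^n|x_k^\top w_k|\le3\sigma\sqrt{ndL}+3\zeta dL.$$

For Theorem 4.4, reachability lets the team estimate every relevant row of $M^{\theta^*}$ to accuracy about $B^{-1/2}$. A degree-$J$ expansion of the value around this estimate has error about $B^{-(J+1)/2}$. What remains is a nearly linear bandit of dimension about $D^J$, which the agents solve from the returns alone.

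## 6 Conclusions

A Dec-MDP team that observes its returns needs to share only about $\sqrt K$ of its $K$ trajectories to keep polynomial square-root regret, and no encoding or interaction lowers this exponent. Under reachability, any positive power of $K$ suffices, at the cost of a known power of $A$.

Several gaps remain. The polynomial factors in Theorem 4.1 are not matched by our lower bound. Corollary 4.6 determines the flat parts of the staircase but not the transitions between them. Its lower bound uses three agents, and we do not know whether it holds for two. We make no claim of computational efficiency.

## Appendix A: Proof of Lemma 5.3

Write $\|w\|_\Sigma^2=w^\top\Sigma w$. Let $\lambda=\sigma^2/G_w^2$ and $\Sigma_0=\lambda\mathbf I$. Define recursively
$$\Sigma_k=\Sigma_{k-1}+\omega_kx_kx_k^\top,\qquad t_k=\|x_k\|_{\Sigma_k^{-1}},$$
where $\omega_k$ is the largest number in $[0,1]$ for which $\omega_kt_k\le\sigma/\zeta$. The product $\omega_kt_k$ is continuous in $\omega_k$ and vanishes at zero. Hence either $\omega_k=1$ or $\omega_kt_k=\sigma/\zeta$.

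Fix $k$ and its decomposition $u+v$. Then
$$\|w_k\|_{\Sigma_k}^2=\lambda\|w_k\|_2^2+\sum_{j\le k}\omega_j(x_j^\top w_k)u_j+\sum_{j\le k}\omega_j(x_j^\top w_k)v_j.$$
Each of the three terms is at most $\sigma\|w_k\|_{\Sigma_k}$:

- For the first, $\sqrt\lambda\|w_k\|_2$ is at most both $\sigma$ and $\|w_k\|_{\Sigma_k}$.
- For the second, use Cauchy–Schwarz and $\omega_j\le1$.
- For the third, $\omega_j|x_j^\top w_k|\le\omega_jt_j\|w_k\|_{\Sigma_j}\le(\sigma/\zeta)\|w_k\|_{\Sigma_k}$.

Thus $\|w_k\|_{\Sigma_k}\le3\sigma$, and so $|x_k^\top w_k|\le3\sigma t_k$.

The matrix determinant lemma gives
$$\omega_kt_k^2=1-\frac{\det\Sigma_{k-1}}{\det\Sigma_k}\le\log\frac{\det\Sigma_k}{\det\Sigma_{k-1}},$$
so $\sum_k\omega_kt_k^2\le dL$. By Cauchy–Schwarz, the indices with $\omega_k=1$ contribute at most $\sqrt{ndL}$ to $\sum_kt_k$. Every other index has $t_k=(\zeta/\sigma)\omega_kt_k^2$, so these contribute at most $\zeta dL/\sigma$. Multiplying by $3\sigma$ proves the lemma. ∎

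## Appendix B: Proof of Regret Lower Bounds

The published results used from here on are stated in Appendix D.

### B.1 Proof of Theorem 4.2

Let $c_0$ be the constant of Fact D.2. Put
$$N=A^{H-1}\ge64,\qquad n=\big\lceil\max\{3B/c_0,\;64K/N\}\big\rceil,\qquad t=\lceil\min\{n,K\}/8\rceil.$$

Agent 1 has $A$ actions and observes $x_h\in\{0,1,2\}$. Agent 2 has one action and observes $y_h\in\{0,1,2\}$. In the *good* state, $(x_h,y_h)$ is uniform on the three equal pairs. In the *bad* state it is uniform on the six unequal pairs.

The initial state is good with probability $1/n$. The parameter $\theta$ is uniform on $\mathscr A^{H-1}$. The state at step $h+1$ is good exactly when the state at step $h$ is good and $a_h=\theta_h$. The only reward is $r_H=\mathbf 1\{x_H=y_H\}$.

Call an episode a *hit* if $a_{1:H-1}=\theta$. The return is 1 exactly when a hit starts in the good state. Agent 1's observation is uniform given the current state and everything earlier. So, given $\theta$ and the earlier episodes, whether an episode is a hit is independent of its initial state. It follows that $V^*_\theta=1/n$ and
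$$\mathrm{BReg}=\tfrac1n\,\mathbb E[K-\text{number of hits}].\tag{2}$$
Let $G$ be the event that there are at least $t$ hits.

**Step 1: Remove the returns.** Define the *muted* process by running the same algorithm in the same environment but always announcing 0. Couple it with the real process by using the same randomness. The two agree until the end of the first hit that starts in the good state. If none of the first $t-1$ hits starts there, then $G$ occurs in both processes or in neither. Hence
$$\mathbb P(G)\le\mathbb P_{\rm muted}(G)+\frac{t-1}n\le\mathbb P_{\rm muted}(G)+\frac18.$$

**Step 2: Reduce from disjointness.** Alice holds $u\in\{0,1\}^n$ and Bob holds $v\in\{0,1\}^n$, with at most one common 1. With public coins they draw $\theta$, a uniform index $i\in[n]$ for each episode, and a uniform permutation $\psi$ of $\{0,1,2\}$ for each step. Alice simulates agent 1 and Bob simulates agent 2, feeding them
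$$x_h=\begin{cases}\psi(0)&\text{if }u_i=1\text{ and }a_{1:h-1}=\theta_{1:h-1},\\\psi(1)&\text{otherwise,}\end{cases}\qquad y_h=\begin{cases}\psi(0)&\text{if }v_i=1,\\\psi(2)&\text{otherwise.}\end{cases}$$
Each player can compute the required symbol alone. The simulated agents are not shown $\theta$, $i$ or $\psi$, and they are told that every return is 0. The players exchange the bits written on the board. Alice then sends one more bit, accepting if $G$ occurred.

If the inputs intersect, then $u_i=v_i=1$ with probability $1/n$, independently in each episode. The simulation then has exactly the law of the muted process.

If the inputs are disjoint, all observation pairs are independent and uniform on the unequal pairs. The run is then independent of $\theta$, so the expected number of hits is $K/N$. By Markov's inequality, the acceptance probability is at most $K/(Nt)\le1/8$.

The protocol uses at most $B+1<c_0n$ bits, so Fact D.2 forces $\mathbb P_{\rm muted}(G)<3/8$. By Step 1, $\mathbb P(G)\le1/2$. Outside $G$ there are at most $K/8$ hits. Now (2) gives $\mathrm{BReg}\ge7K/(16n)$, and the choice of $n$ proves the theorem. ∎

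### B.2 Proof of Theorem 4.5

Put $N=A^J$ and $\rho=1/(4\sqrt B)$. Let $\delta$ be the largest number satisfying
$$\delta\le\frac1{16J\sqrt B},\qquad\Delta:=\frac{\delta^J}2\le\frac1{12}\sqrt{\frac NK}.$$

The states are $\pm1$, and $s_1=1$. Two agents have one action each and observe $x_h$ and $y_h$ respectively. The pair $(x_h,y_h)\in\{\pm1\}^2$ is uniform subject to $x_hy_h=s_h$. The third agent has $A$ actions and a constant observation.

The parameter $\theta$ is uniform on $\mathscr A^J$. For $h\le J$, let
$$T_h^\theta(s'|s,a_h)=\tfrac12(1+\delta_hss'),\qquad\delta_h=\delta\,\mathbf 1\{a_h=\theta_h\}.$$
Later states are independent and uniform. The only reward is $r_{J+1}=\mathbf 1\{x_{J+1}=y_{J+1}\}$.

Every joint observation has probability zero or at least $(1-\delta)/4\ge1/8$. The return is Bernoulli with mean $\frac12+\Delta\mathbf 1\{a_{1:J}=\theta\}$. So if $f$ is the fraction of episodes with $a_{1:J}=\theta$, then $\mathrm{BReg}=K\Delta(1-\mathbb Ef)$.

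**Step 1: Condition on the return.** Fix $\theta$, the actions of an episode and its return $R$. This fixes $s_{J+1}=2R-1$. With respect to the uniform distribution, the conditional density of $(x_h,y_h)_{h=2}^J$ is proportional to
$$\prod_{h=1}^J(1+\delta_hs_hs_{h+1}),\qquad\text{where }s_h=x_hy_h\text{ for }2\le h\le J.$$
Expand the product. Its constant term is $1+s_{J+1}\prod_h\delta_h\ge1/2$. The other coefficients have total absolute value at most $(1+\delta)^J-1\le2J\delta$. Writing $x_U=\prod_{h\in U}x_h$, the density is therefore
$$1+\sum_{\emptyset\ne U\subseteq\{2,\dots,J\}}c_Ux_Uy_U,\qquad\sum_U|c_U|\le4J\delta\le\rho.\tag{3}$$
The observations at the other steps are conditionally independent of these, and their law depends only on $R$.

**Step 2: Reduce from correlation testing.** Alice and Bob hold the sequences $(u_k)$ and $(v_k)$ of Fact D.3, and each simulates one observing agent. They draw $\theta$ and all of the algorithm's randomness with public coins. The third agent then has no private information, so both players can compute its actions and messages.

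In episode $k$ they draw $R$ publicly from its correct law, together with the observations outside steps $2,\dots,J$. They then publicly select a set $U$ with probability $|c_U|/\rho$. Alice draws $x_{2:J}$ uniformly subject to $x_U=\operatorname{sgn}(c_U)u_k$. Independently, Bob draws $y_{2:J}$ uniformly subject to $y_U=v_k$. With the leftover probability, both draw uniformly. The simulated agents see only their own observations, the returns, the board and the algorithm's randomness.

Given $U$, the generated density is $1+\operatorname{sgn}(c_U)\mathbb E[u_kv_k]\,x_Uy_U$. If the correlation is $\rho$, averaging over $U$ gives (3), so the simulation is exact. If it is 0, the density is uniform.

The protocol uses at most $B$ bits, and $f\in[0,1]$ is a function of its transcript and public coins. Fact D.3 and Pinsker's inequality give
$$\mathbb Ef\le\mathbb E_0f+\sqrt{\rho^2B/2}\le\mathbb E_0f+\tfrac14,$$
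where $\mathbb E_0$ refers to correlation 0.

**Step 3: Apply the bandit bound.** At correlation 0, the observations are generated from the returns without using $\theta$. The team is thus an algorithm for an $N$-armed Bernoulli bandit, and we use the change of measure of Auer et al. (2002).

Let $p_\theta$ be the expected fraction of pulls of arm $\theta$ when all arms have mean $1/2$, so that $\sum_\theta p_\theta=1$. The KL divergence from that run to the run with parameter $\theta$ is $-\frac12Kp_\theta\log(1-4\Delta^2)\le4K\Delta^2p_\theta$. By the inequalities of Pinsker and Jensen,
$$\mathbb E_0f\le\frac1N\sum_\theta\Big(p_\theta+\Delta\sqrt{2Kp_\theta}\Big)\le\frac1N+\Delta\sqrt{\frac{2K}N}\le\frac12+\frac{\sqrt2}{12}<\frac58.$$
Hence $\mathbb Ef\le7/8$ and $\mathrm{BReg}\ge K\Delta/8$, which implies the stated bound. ∎

*Proof of the lower bound in Remark 4.7.* Take $H=2$, $J=1$ and $\delta=\rho$, and announce nothing. The pair $(x_2,y_2)$ has density $1+\delta_1x_2y_2$, so the procedure of Step 2 can generate it. At correlation 0 the run is independent of $\theta$. Thus $\mathbb Ef\le\frac12+\frac14$, and the regret is at least $K\delta/8=K/(32\sqrt B)$. ∎

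## Appendix C: Proof of Regret Upper Bounds

In C.1–C.3 we let Algorithm 1 finish all $n$ blocks. This takes $mn\le2K$ episodes and cannot decrease the regret.

### C.1 Proof of Lemma 5.1

The argument adapts the likelihood martingale of Tang et al. (their Lemma 5.2). Let $\mathcal D_k$ consist of the policies, shared trajectories and returns before block $k$. Let $L_k(\theta)$ be the product of the corresponding block likelihoods. Define a pseudometric $d_k$ by
$$d_k^2(\theta,\theta')=\sum_{j<k}\Big[d_{\mathrm H}^2\big(\mathbb P_\theta^{\tilde\pi^j},\mathbb P_{\theta'}^{\tilde\pi^j}\big)+(m-1)\,d_{\mathrm H}^2\big(\mathbb Q_\theta^{\tilde\pi^j},\mathbb Q_{\theta'}^{\tilde\pi^j}\big)\Big].$$

The episodes of a block are independent given $\theta^*$, the past and the block's policy. Also $\sum_i\sqrt{p_iq_i}=1-d_{\mathrm H}^2(p,q)/2\le e^{-d_{\mathrm H}^2(p,q)/2}$. Conditioning on one block at a time therefore gives, for any fixed model $\bar\theta$,
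$$\mathbb E\Big[\sqrt{L_k(\bar\theta)/L_k(\theta^*)}\;e^{d_k^2(\bar\theta,\theta^*)/2}\Big]\le1.\tag{4}$$

Take $\bar\Theta$ from Fact D.1 with $\epsilon=1/(4HK)$, and let $\hat\theta^k$ maximize $L_k$ over $\bar\Theta$. The pointwise lower bound in that fact passes from $\mathbb P$ to $\mathbb Q$. Since $L_k$ has at most $2K$ factors, $L_k(\hat\theta^k)\ge e^{-1}L_k(\theta^*)$. Summing (4) over $\bar\Theta$ yields
$$\mathbb E\,e^{d_k^2(\hat\theta^k,\theta^*)/2}\le e^{1/2}|\bar\Theta|.$$

Set $\beta=4+8\log(2K^2|\bar\Theta|)$, which is $\tilde{\mathcal O}(D)$ because $S\le O$. By Markov's inequality, $d_k^2(\hat\theta^k,\theta^*)>\beta/4$ has probability at most $1/(2K^2)$. The same holds with $\tilde\theta^k$ in place of $\theta^*$, because $(\mathcal D_k,\tilde\theta^k)$ and $(\mathcal D_k,\theta^*)$ have the same law. A union bound and the triangle inequality give $d_k^2(\tilde\theta^k,\theta^*)\le\beta$ for all $k$, with probability at least $1-1/K$.

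The first claim follows at once. For the second, data processing shows that each summand of $d_k^2$ is at least $m\,d_{\mathrm H}^2(\mathbb Q^\pi_\theta,\mathbb Q^\pi_{\theta'})$, where $\pi=\tilde\pi^j$. Finally, $|V_\theta^\pi-V_{\theta'}^\pi|\le H\,d_{\mathrm H}(\mathbb Q^\pi_\theta,\mathbb Q^\pi_{\theta'})$. ∎

### C.2 Proof of Lemma 5.2

Along a trajectory, abbreviate $p_h=M_h^\theta(o_h|z_h)$, $q_h=M_h^{\theta^*}(o_h|z_h)$ and $W_h=p_h-q_h$. A range of subscripts denotes a product over that range. Telescoping twice gives
$$\prod_hp_h-\prod_hq_h=\sum_hq_{<h}W_hq_{>h}+\sum_{h<l}q_{<h}W_h\,q_{h+1:l-1}W_l\,p_{>l}.$$
Multiply by $\pi(\tau)R(\tau)$ and sum over $\tau$. By (1), the left side becomes $V_\theta^\pi-V_{\theta^*}^\pi$. The first sum becomes a linear function of $M^\theta-M^{\theta^*}$. Its coefficients lie in $[0,H]$ and do not depend on $\theta$, and they define $x(\pi)$.

Fix $h<l$. Let $g(\tau_{h-1},o)\in[0,2]$ be the expectation of $\|W_l(\cdot|z_l)\|_1$ when the process is continued under $M^{\theta^*}$ and $\pi$ from the history $\tau_{h-1}$ and the observation $o_h=o$. This is defined even if $o$ has probability zero, since $M^{\theta^*}$ is specified on every row. The $(h,l)$ term has absolute value at most
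$$H\,\mathbb E^\pi_{\theta^*}\sum_o|W_h(o|z_h)|\,g(\tau_{h-1},o).$$
Apply the inequality $|p-q|\le(\sqrt p-\sqrt q)^2+2\sqrt q\,|\sqrt p-\sqrt q|$ and then Cauchy–Schwarz. The expectation is at most
$$2e_h+2\sqrt{e_h\,\mathbb E^\pi_{\theta^*}g(\tau_{h-1},o_h)^2}.$$
By Jensen's inequality, $\mathbb E^\pi_{\theta^*}g^2\le\mathbb E^\pi_{\theta^*}\|W_l(\cdot|z_l)\|_1^2\le4e_l$. The term is therefore at most $H(2e_h+4\sqrt{e_he_l})\le4H(e_h+e_l)$. Summing over $h<l$ proves the first claim.

For the second claim, let $p$ and $q$ now denote the laws of $(z_h,o_h)$ under $\theta$ and $\theta^*$, with conditionals $M_h^\theta$ and $M_h^{\theta^*}$. Then
$$\sqrt{q(z)}\Big(\sqrt{p(o|z)}-\sqrt{q(o|z)}\Big)=\Big(\sqrt{p(z,o)}-\sqrt{q(z,o)}\Big)+\Big(\sqrt{q(z)}-\sqrt{p(z)}\Big)\sqrt{p(o|z)}.$$
Taking $\ell_2$ norms over $(z,o)$ and using data processing gives $\sqrt{e_h}\le2d_{\mathrm H}(\mathbb P_\theta^\pi,\mathbb P_{\theta^*}^\pi)$. Square and sum over $h$. ∎

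### C.3 Proof of Theorem 4.1

If $B<\ell$, the regret is at most $HK\le H\ell K/B$, which is within the claimed bound. Assume $B\ge\ell$. Since $\tilde\theta^k$ and $\theta^*$ have the same law,
$$\mathrm{BReg}\le m\,\mathbb E\sum_{k=1}^n\big(V^{\tilde\pi^k}_{\tilde\theta^k}-V^{\tilde\pi^k}_{\theta^*}\big).$$
The failure event of Lemma 5.1 contributes at most $2H$. Fix an outcome on which the bounds of that lemma hold.

**Step 1: Sum the remainders.** We have $\mathcal E(\tilde\theta^k,\tilde\pi^j)=\mu_j^\top\eta_k$ for the vectors in $\mathbb R^{HOA}$ given by
$$\mu_j(h,z)=\mathbb P_{\theta^*}^{\tilde\pi^j}(z_h=z)\in[0,1],\qquad\eta_k(h,z)=d_{\mathrm H}^2\big(M_h^{\tilde\theta^k}(\cdot|z),M_h^{\theta^*}(\cdot|z)\big)\in[0,2].$$
Lemmas 5.1 and 5.2 bound the terms with $j<k$, and $\mathcal E\le2H$ bounds the term $j=k$. Thus
$$\sum_{j\le k}\mu_j^\top\eta_k\le4H\beta+2H\le5H\beta.\tag{5}$$
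Lemma 5.3 with $u=0$, $\sigma=n^{-1/2}$ and $\zeta=5H\beta$ gives $\sum_k\mathcal E(\tilde\theta^k,\tilde\pi^k)=\tilde{\mathcal O}(HD\beta)$.

**Step 2: Sum the linear terms.** Let $x_j=x(\tilde\pi^j)$ and $w_k=M^{\tilde\theta^k}-M^{\theta^*}$. Their norms are at most $H\sqrt D$ and $\sqrt D$. For fixed $k$, set
$$u_j=\big(V^{\tilde\pi^j}_{\tilde\theta^k}-V^{\tilde\pi^j}_{\theta^*}\big)\mathbf 1\{j<k\},\qquad v_j=x_j^\top w_k-u_j\qquad(j\le k).$$
Lemma 5.1 gives $\|u\|_2\le H\sqrt{\beta/m}$. Lemma 5.2 and (5) give $\|v\|_1\le H+20H^3\beta$. By Lemma 5.3,
$$\sum_k|x_k^\top w_k|=\tilde{\mathcal O}\big(H\sqrt{D\beta n/m}+H^3D\beta\big).$$

Combine the two steps using Lemma 5.2 and multiply by $m$. Since $\beta=\tilde{\mathcal O}(D)$ and $mn\le2K$,
$$\mathrm{BReg}=\tilde{\mathcal O}\big(HD\sqrt K+H^3D^2m\big).$$
Finally $m\le1+2\ell K/B=\tilde{\mathcal O}(H\lceil K/B\rceil)$, and $D=HO^2A$. ∎

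### C.4 Proof of Theorem 4.4

Put
$$\delta=\frac{K^{-1/(2J+2)}}H,\qquad n_0=\Big\lceil\frac{2(O+\log(2HOAK))}{\delta^2}\Big\rceil,\qquad n=\Big\lceil\frac{8An_0}\kappa\Big\rceil,\qquad B_J=\ell n.$$

**Step 1: Share a rough model.** For the first $\min\{n,K\}$ episodes, the agents act uniformly at random and write their trajectories on the board. They never communicate again. This costs at most $B_J$ bits and $Hn\le B_J$ regret, so we may assume $n<K$.

Estimate each row $M_h^{\theta^*}(\cdot|z)$ by the empirical distribution of its first $n_0$ samples. If there are fewer samples, use the uniform distribution. Call the result $\hat M$.

A row that has probability zero under uniform actions is never visited by any policy. We may redefine such rows of $M^{\theta^*}$ to be uniform without changing (1).

Every other row is visited with probability at least $\kappa/A$ per episode. By a Chernoff bound, it has fewer than $n_0$ samples with probability at most $e^{-n_0}$. By Hoeffding's inequality and a union bound over subsets of $\mathscr O$, the empirical distribution of $n_0$ samples has $\ell_1$ error above $\delta$ with probability at most $2^Oe^{-n_0\delta^2/2}$. Both probabilities are at most $1/(2HOAK)$.

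Hence, with probability at least $1-1/K$, every row of $W=M^{\theta^*}-\hat M$ has $\ell_1$ norm at most $\delta$. The failure event adds at most $H$ to the expected regret.

**Step 2: Expand the value.** By (1),
$$V_{\theta^*}^\pi=\sum_{U\subseteq[H]}V_U^\pi,\qquad V_U^\pi=\sum_\tau\pi(\tau)R(\tau)\prod_{h\in U}W_h(o_h|z_h)\prod_{h\notin U}\hat M_h(o_h|z_h).$$
Summing absolute values from the last step backwards gives $|V_U^\pi|\le H\delta^{|U|}$. Since $H\delta\le1$ and $J\ge1$,
$$\sum_{|U|>J}|V_U^\pi|\le H\sum_{i>J}\frac{(H\delta)^i}{i!}\le H(H\delta)^{J+1}=\frac H{\sqrt K}.$$
The remaining terms form a polynomial of degree at most $J$ in the $D$ entries of $W$. It has at most $2D^J$ monomials, and every agent can compute its coefficients from $\pi$ and $\hat M$.

Take joint policies as arms, these coefficient vectors as features, and $R/H$ as the reward. The result is a linear bandit of dimension at most $2D^J$ with misspecification at most $K^{-1/2}$.

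**Step 3: Learn from the returns.** There are two possible arm sets. Joint policies that choose the same actions along every observation sequence are equivalent, which leaves at most $A^{HO^H}$ arms. Alternatively, keep one optimal joint policy for each model in the set $\bar\Theta$ of Fact D.1 with $\epsilon=1/(4HK)$. The best of these is $H/K$-optimal for $\theta^*$.

The smaller of the two sets has log-cardinality $\tilde{\mathcal O}(\Gamma)$. All agents run the same copy of the algorithm in Fact D.4 on it. They need only the announced returns, and they incur regret $\tilde{\mathcal O}(H\sqrt{\Gamma D^JK})$. ∎

## Appendix D: Auxiliary Results from the Literature

**Fact D.1** (Tang et al., 2023, Proposition C.1). *Let $1/\epsilon$ be a positive integer. There is a finite set $\bar\Theta$ of POMDP models with*
$$\log|\bar\Theta|\le(HS^2A+HSO)\log\big(1+\max\{S,O\}/\epsilon\big)$$
*such that each $\theta\in\Theta$ has some $\bar\theta\in\bar\Theta$ satisfying $\|\mathbb P_{\bar\theta}^\pi-\mathbb P_\theta^\pi\|_{\rm TV}\le2H\epsilon$ and $\mathbb P_{\bar\theta}^\pi(\tau)\ge(1+\epsilon)^{-2H}\mathbb P_\theta^\pi(\tau)$ for all $\pi$ and $\tau$.*

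**Fact D.2** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). *There is $c_0\in(0,1]$ with the following property. Suppose a two-party public-coin protocol accepts every disjoint pair of subsets of $[n]$ with probability at most $1/8$, and every pair with exactly one common element with probability at least $3/8$. Then it uses at least $c_0n$ bits in the worst case.* The usual statement has error $1/3$. This form follows by a constant number of repetitions.

**Fact D.3** (Hadar et al., 2019, inequality (10), applied conditionally on the public coins). *Let $(u_k,v_k)$, $k\in[K]$, be independent pairs of uniform signs with $\mathbb E[u_kv_k]=\rho$. Alice holds $(u_k)$ and Bob holds $(v_k)$. For an interactive protocol of at most $B$ bits, let $\mathcal L_\rho$ be the joint law of its transcript and public coins. Then $\mathrm{KL}(\mathcal L_\rho\|\mathcal L_0)\le\rho^2B$.*

**Fact D.4** (Lattimore et al., 2020, Proposition 5.1). *Consider a stochastic bandit with $N$ arms, rewards in $[0,1]$ and known features in $\mathbb R^d$. Suppose the mean rewards are uniformly within $\varepsilon$ of a linear function of the features. Then phased elimination has expected regret $\mathcal O\big(\sqrt{dK\log(NK)}+\varepsilon K\sqrt d\log K\big)$ over $K$ rounds.*
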